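# Quantum Relay Channels with Entangled Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum relay channel with orthogonal receiver components is studied, in which the noise at the relay may be entangled with the noise at the destination. We first show that the assist-forward bound of Pereg (2024) never exceeds the decode-forward bound. We then determine when entanglement does improve on decode-forward in a two-hop network. The first hop is a noiseless bit pipe, the second is an arbitrary finite-dimensional quantum channel, and the relay and the destination receive copies of a fixed state. The answer is an entropic condition on a single copy of that state. If it holds, decode-forward achieves capacity for every second hop. If it fails, decode-forward is suboptimal for some second hop, and by an unbounded factor when sufficiently many copies arrive per channel use. For isotropic states of local dimension $d$, the transition occurs at visibility $\sqrt{(4\ln 2-2)/d}+O(1/d)$, whereas entanglement begins at $1/(d+1)$. Hence, some distillable states do not increase the classical capacity of any finite-dimensional memoryless channel without feedback. This answers a question of Bäuml, Winter, and Yang in the negative. We also construct a bound entangled state that does increase capacity.

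## I. Introduction

A relay and its destination may observe parts of the same quantum source, and thus become entangled without any effort by the sender. Perfect entanglement can multiply the classical capacity of the link between them [1], [2]. In practice, the entanglement that reaches two distant nodes is weakened by noise and loss. Without a return link, it may be impossible to distill. A network designer therefore needs to know whether such entanglement is worth keeping.

The relay channel goes back to van der Meulen [3], and its basic coding strategies to Cover and El Gamal [4]. Classical-quantum versions were treated in [5], [6]. Pereg [7] formulated the fully quantum model and derived the partial decode-forward, measure-forward, and assist-forward bounds. In the last of these, the sender distributes EPR pairs to the relay and the destination, who consume them in a later block. Remarks 9 and 10 in [7] discuss the value of this strategy when the entanglement rate is small. Subsequent work addresses the relaying of quantum information [8], [9] and entanglement between the sender and the relay [10].

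Noisy entanglement has also been studied for point-to-point links. Horodecki et al. [11] treated the noiseless link, for which bound entanglement gives no advantage, and Zhuang et al. [12] considered noisy links. Bäuml, Winter, and Yang [13] asked whether every entangled state, including every bound entangled state, increases the classical capacity of some channel. They obtained a positive answer for channels with memory, under feedback and product encodings. For memoryless channels, they gave a sufficient entropic condition, along with a useful state that is not one-way distillable. We are not aware of an earlier answer to the memoryless question, or of a bound entangled state that was shown to increase the capacity of a memoryless channel.

Here, we determine how far assisted relaying can go in a two-hop network. We first show that the assist-forward bound is dominated by the decode-forward bound. We then consider entanglement that the channel itself supplies, and identify a class of states that we call *inert*. When the sender's input is classical and the outputs are inert, the cutset bound holds with the unassisted capacity of the relay link. Every other state defeats decode-forward for some link. Given sufficiently many copies per channel use, it supports an arbitrarily high rate over a link of arbitrarily small capacity.

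Inertness coincides with neither separability nor undistillability. We locate the inertness threshold of isotropic states, including its leading constant, and find distillable inert states in every dimension. In the other direction, we construct a state with a positive partial transpose (PPT) that is not inert.

Section II presents the model, and Section III recalls the coding definitions and known bounds. The results are stated in Section IV, illustrated in Section V, and discussed in Section VI. Appendix A collects the tools, and Appendices B to F contain the proofs.

## II. Definitions and Channel Model

### A. Notation and Information Measures

All systems have finite dimension. We write $d_S$ for the dimension of $S$, $\pi$ for a maximally mixed state, and $\Phi$ for the projector onto $d^{-1/2}\sum_i|ii\rangle$. Entropy, mutual information, and coherent information are denoted by $H$, $I(A;B)$, and $I(A\rangle B)=-H(A|B)$. They are measured in bits unless stated otherwise.

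A channel $\mathcal P$ has Holevo information $\chi(\mathcal P)$ and unassisted classical capacity $C(\mathcal P)=\sup_n\frac1n\chi(\mathcal P^{\otimes n})$. The minimum output entropy of a channel $\Lambda$ is
$$H^\star(\Lambda)=\min_\psi H(\Lambda(\psi)),$$
where $\psi$ ranges over pure states. By concavity, mixed inputs give no smaller value. We set $\gamma=2\ln2-1$.

### B. Channel Model

Alice transmits $A$, the relay receives $E$ and transmits $D$, and Bob receives $B=(B_1,B_2)$. As in [7], the channel has *orthogonal receiver components* (ORC) if
$$\mathcal N_{AD\to B_1B_2E}=\mathcal M_{A\to B_1E}\otimes\mathcal P_{D\to B_2}.$$
We call $\mathcal P$ the *relay link*. If Alice's input is a classical letter $x$, then $\mathcal M$ is specified by its output states $\rho^x_{EB_1}$. We call it *degraded* if a single channel maps $\rho^x_E$ to $\rho^x_{EB_1}$ for all $x$.

*Definition 1.* Let $\rho_{ST}$ be a state and $K$ a positive integer. The *two-hop channel* $\mathcal N[\rho,K,\mathcal P]$ has input $x\in\{0,1\}^K$, relay link $\mathcal P$, and output states $|x\rangle\langle x|\otimes\rho_{ST}$. The relay receives $x$ and $S$, and Bob receives $B_1=T$.

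### C. Inert States

Given $\rho_{ST}$ and a *test channel* $\Lambda_{S\to F}$, let $H(F|T)_\Lambda$ denote the conditional entropy of $(\Lambda\otimes\mathrm{id})(\rho)$.

*Definition 2.* The state $\rho_{ST}$ is *inert* if
$$H(F|T)_\Lambda\ \ge\ H^\star(\Lambda)\qquad\text{for every test channel }\Lambda_{S\to F}. \tag{1}$$

*Remark 1.* Separable states are inert, by concavity of the conditional entropy. Inertness is preserved under limits and under channels applied to $T$. The sufficient condition for a capacity gain in [13] is also a comparison of a conditional entropy with a minimum output entropy.

## III. Coding

We use the codes of [7, Def. 3], and allow the relay any finite quantum memory. Alice encodes a uniform message into $A^n$. The relay produces $D_i$ from its memory and the systems received before time $i$. Bob measures $B^n$. There is no feedback. The capacity $C(\mathcal N)$ is the supremum of the rates achievable with vanishing average error.

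The decode-forward bound [7, Th. 1 and Eq. (18)], which extends [5], is
$$C(\mathcal N)\ge \mathsf R_{\text{D-F}}(\mathcal N)\equiv\sup\min\{I(X_0X_1;B),\ I(X_0;E|X_1)\}, \tag{2}$$
where the supremum is over distributions $p_{X_0X_1}$ and inputs $\theta_A^{x_0}\otimes\zeta_D^{x_1}$. The assist-forward bound [7, Th. 5] for a channel with ORC is
$$\mathsf R_{\text{A-F}}(\mathcal N)\equiv\sup\min\{I(X_1;E),\ I(X_2G_2;B_2),\ I(X_2;B_2)+I(G_2\rangle B_2X_2)+Q\}, \tag{3}$$
where $Q=\min\{I(G_0\rangle B_1X_1),I(G_1\rangle EX_1)\}$. Here the supremum is over independent input ensembles $\theta^{x_1}_{G_0G_1A}$ and $\zeta^{x_2}_{G_2D}$. The *block version* of a bound is obtained by applying it to $\mathcal N^{\otimes\ell}$ and dividing by $\ell$.

## IV. Main Results

### A. The Assist-Forward Bound

**Theorem 1.** Every quantum relay channel with ORC satisfies
$$\mathsf R_{\text{A-F}}(\mathcal N)\le\mathsf R_{\text{D-F}}(\mathcal N).$$
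For a two-hop channel with relay link $\mathcal P$, the three bounds in [7] and their block versions are at most $C(\mathcal P)$.

The proof is in Appendix B.

*Remark 2.* In (3), each EPR pair that Alice delivers adds at most one bit to the rate. She could have sent Bob a message bit in its place. Entanglement supplied by the channel has no such cost, which motivates the results below.

### B. Inert Noise

**Theorem 2.** Consider a relay channel with ORC, a classical input at Alice, and an arbitrary relay link $\mathcal P$. If every output state $\rho^x_{EB_1}$ is inert, with $S=E$ and $T=B_1$, then
$$C(\mathcal N)\le\max_{p_X}\min\{I(X;B_1E),\ I(X;B_1)+C(\mathcal P)\}. \tag{4}$$
If $\mathcal M$ is also degraded, then equality holds, and block decode-forward achieves the capacity.

The proof is in Appendix C. It also shows that tensor products of inert states are inert.

### C. Noise That Is Not Inert

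**Theorem 3.** Suppose that $\rho$ is not inert.

(a) There are $K$ and $\mathcal P$ such that $C(\mathcal N[\rho,K,\mathcal P])>C(\mathcal P)$.

(b) For every $K$ and $\varepsilon>0$, there are an integer $k$ and a link $\mathcal P$ such that
$$C(\mathcal P)\le\varepsilon\qquad\text{and}\qquad C(\mathcal N[\rho^{\otimes k},K,\mathcal P])\ge K-\varepsilon .$$

The proof is in Appendix D. It requires no additivity property of the test channel that violates (1). For a two-hop channel, $\mathcal M$ is degraded and the right-hand side of (4) equals $\min\{K,C(\mathcal P)\}$. We thus obtain a characterization.

**Corollary 4.** The following are equivalent:

1. The state $\rho$ is inert.
2. $C(\mathcal N[\rho,K,\mathcal P])=\min\{K,C(\mathcal P)\}$ for all $K$ and $\mathcal P$.
3. $C(\mathcal N[\rho^{\otimes k},K,\mathcal P])=\min\{K,C(\mathcal P)\}$ for all $k$, $K$, and $\mathcal P$.

*Remark 3.* The converse does not use the causality of the relay, and the coding scheme of Theorem 3 is a code for the link $\mathcal P$. Both therefore apply to point-to-point communication. A state increases the classical capacity of some finite-dimensional memoryless channel without feedback, from the holder of $S$ to the holder of $T$, if and only if it is not inert.

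### D. Isotropic Noise

For $d\ge2$, consider a maximally entangled pair with visibility $\lambda\in[0,1]$,
$$\rho_\lambda=\lambda\Phi+(1-\lambda)\,\pi\otimes\pi .$$
This state is separable for $\lambda\le1/(d+1)$, and distillable with two-way communication otherwise [14]. By Remark 1, there is a threshold $\lambda_d$ such that $\rho_\lambda$ is inert exactly when $\lambda\le\lambda_d$.

**Theorem 5.** For every $d\ge2$, we have $\lambda_d>1/(d+1)$. For qubits, $0.518\le\lambda_2\le0.538$. As $d\to\infty$,
$$\lambda_d=\sqrt{\frac{4\ln2-2}{d}}+O\!\left(\frac1d\right).$$

The proof is in Appendix E. Together with Remark 3, the theorem gives a negative answer to the question in [13].

### E. Bound Entangled Noise

No EPR pairs can be distilled from a PPT state, even with two-way communication [15].

**Theorem 6.** There is a PPT state $\rho_{ST}$, with $d_S=7$ and $d_T\le22$, that is not inert. Consequently, for every $K$ and $\varepsilon>0$, there is a two-hop channel with PPT output states whose capacity is at least $K-\varepsilon$, while the three bounds in [7] and their block versions are at most $\varepsilon$.

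The state is constructed in Appendix F. The second statement follows from Theorems 1 and 3, since tensor powers of a PPT state are PPT.

## V. Examples

*Example 1 (Transposing link).* Consider the channel
$$\Lambda_\top(X)=\frac{\mathrm{Tr}(X)\,\mathbb 1+X^\top}{d+1}. \tag{5}$$
It is entanglement breaking, so its capacity equals its Holevo information [16]. By (20) below, this is at most $\gamma/(d+1)$ nats.

Use $\Lambda_\top$ as the relay link, with one copy of $\rho_\lambda$ per use and $K\ge2\log d$. Alice names one of the $d^2$ Weyl operators. The relay applies it to $S$ and transmits the result. Bob's average state is maximally mixed, and his conditional states are unitarily equivalent to $(\Lambda_\top\otimes\mathrm{id})(\rho_\lambda)$. By (21), the rate is at least
$$\tfrac12\lambda^2(1-1/d)^2\ \text{ nats}.$$
At $\lambda=1/2$, this exceeds decode-forward by a factor of order $d$. Yet $\rho_{1/2}$ has a symmetric extension on Bob's side, so it cannot be distilled by one-way classical communication from the relay.

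*Example 2 (Lossy pairs).* Suppose that Bob's half of $\Phi$ arrives with probability $p$ and is otherwise replaced by an erasure flag. The state is entangled for every $p>0$. It is inert exactly when $p\le p_d$, for a threshold that satisfies
$$\frac{\gamma}{d+4}\le p_d\le\frac{\gamma}{(d+1)\ln\frac{2d}{d+1}},\qquad\frac16\le p_2\le0.197 \tag{6}$$
(see Appendix E). Thus, EPR pairs that survive with probability $1/6$ are useless for every relay link, however many are supplied. The absence of feedback matters here, since Bob could otherwise report which pairs arrived.

## VI. Summary and Discussion

### A. Degraded and Less Noisy Side Information

Appendix C shows that $\rho$ is inert exactly when $\rho_S$ has a pure-state ensemble, labeled by $Z$, such that $I(F;T)\le I(F;Z)$ for all test channels. Separability is the stronger requirement that $T$ can be generated from such a label. The distinction parallels that between less noisy and degraded channels, discussed in [7, Sec. VI-C]. Corollary 4 shows that the weaker order decides the optimality of decode-forward, and Theorem 5 shows that the two orders differ.

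### B. Limitations

Condition (1) involves one copy of the state, but we have no bound on the output dimension of the test channel. The thresholds $\lambda_d$ and $p_d$ are not determined exactly at finite $d$, and it is natural to ask whether (5) attains $\lambda_d$. The number of copies in Theorem 3(b) is large and has not been optimized. Finally, Theorem 2 does not cover a quantum input at Alice.

## Appendix A. Information-Theoretic Tools

We use Pinsker's inequality and the following standard results.

* *Random coding* [17]. For a classical-quantum channel, draw a codebook with i.i.d. entries at a rate below the Holevo information of the input distribution. If the decoder knows the codebook, the expected average error tends to zero.
* *Continuity* [18]. If two states on $BO$ are within $\eta\le1$ in trace norm, their conditional entropies $H(B|O)$ differ by at most $\eta\log d_B+\kappa(\eta)$. Here $\kappa$ is a universal function that vanishes as $\eta\to0$.

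The next two lemmas adapt the conditioning arguments of [19]–[21]. We prove them in the form that we need.

**Lemma 7.** Fix a system $S$, an integer $n$, and $\eta>0$. There is an $N$ with the following property. Let $\omega$ be any state on $S^N$, and let $\omega_J$ be its marginal on a uniformly random $n$-tuple $J$ of distinct positions. Then there are mixtures of product states $\omega'_J$ such that $\mathbb E_J\|\omega_J-\omega_J'\|_1\le\eta$.

*Proof.* Let $N=nr+1$. Order the systems at random and measure each with a fixed informationally complete POVM, obtaining $Z_1,\dots,Z_N\in\mathcal Z$. Let $h_t$ be the entropy of $Z_{t+1}$ given $Z^t$ and the ordering. By symmetry, any later outcome also has entropy $h_t$ under this conditioning. Hence $h_t$ is non-increasing, and $h_t-h_{t+n}\le\frac1r\log|\mathcal Z|$ for some $t\le n(r-1)$.

Condition on $Z^t$ and the ordering. The average relative entropy between the law of $(Z_{t+1},\dots,Z_{t+n})$ and the product of its marginals is
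$$nh_t-\sum_{i=0}^{n-1}h_{t+i}\le\frac nr\log|\mathcal Z|.$$
The $n$-fold POVM is an injective linear map on the operators of $S^n$. By Pinsker's inequality and equivalence of norms, the conditional state of these $n$ systems is therefore within $c/\sqrt r$ of the product of its marginals, on average. The constant $c$ is independent of $\omega$ and $r$. Average these products over $Z^t$ and the remaining positions, and take $r$ large. ∎

Given a channel $\mathcal P_{D\to B}$, let $\mathcal P^{[L]}$ be the channel with $L$ input slots that applies $\mathcal P$ to a uniformly random slot, announces its index, and discards the other slots.

**Lemma 8.** $\limsup_{L\to\infty}C(\mathcal P^{[L]})\le\chi(\mathcal P)$.

*Proof.* Let $d=d_D$. First consider a state on $DO_1\cdots O_L$ whose marginals on $DO_t$ all equal $\omega_{DO}$. We claim that $\omega_{DO}$ is within
$$\eta_L=d^3\sqrt{2\ln d/L}$$
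of a separable state with the same marginal on $D$.

Expand a Hermitian operator as $X=\sum_{a=1}^{d^2}G_a\otimes X_a$, with $G_a$ an orthonormal Hermitian basis. Measuring $O$ in the eigenbasis of $X_a$ leaves an operator of trace norm at least $\|X_a\|_1$. Some basis measurement of $O$ thus retains a fraction $d^{-3}$ of $\|X\|_1$.

Measure $O_1,O_2,\dots$ in turn. Given the earlier outcomes $z$, choose such a basis for $X=\omega^z_{DO_t}-\omega^z_D\otimes\omega^z_{O_t}$. Since $\sum_tI(D;Z_t|Z^{t-1})\le\log d$, some term is at most $\frac1L\log d$. For that $t$, Pinsker's inequality gives $\mathbb E_z\|X\|_1\le\eta_L$. The state $\mathbb E_z[\omega^z_D\otimes\omega^z_{O_t}]$ proves the claim.

Now take an input ensemble for $n$ uses of $\mathcal P^{[L]}$, labeled by $U$, with outputs $(J_i,B_i)$. Let $O$ denote the outputs before time $i$. Since $J_i$ is independent of $UO$, the $i$th term in the chain rule for $I(U;J^nB^n)$ is at most $I(UO;B_i|J_i)$.

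Fix $U=u$ and $J_i=j$, and let $D$ be slot $j$ of use $i$. Shifting all earlier slot indices by $t$ modulo $L$ defines outputs $O_1,\dots,O_L$ from disjoint slots. Each has the same joint state with $D$ as $O$ does. By the claim, continuity, and concavity,
$$H(B_i|O)\ge\mathbb E_zH(\mathcal P(\omega_D^{u,z}))-\eta_L\log d_B-\kappa(\eta_L),$$
where the states $\omega_D^{u,z}$ average to the input of that slot. Averaging over $u$ and $j$ gives
$$I(UO;B_i|J_i)\le\chi(\mathcal P)+\eta_L\log d_B+\kappa(\eta_L),$$
uniformly in $i$ and $n$. ∎

## Appendix B. Proof of Theorem 1 (Assist-Forward Bound)

Given a state on $GB$, measure $G$ in an orthonormal basis, with outcome $W$. If $O$ purifies $GB$, then $BO$ is pure given $W$. Hence $H(B|W)=H(O|W)\le H(O)=H(GB)$, that is,
$$I(G\rangle B)\le I(W;B). \tag{7}$$
Fix the ensembles in (3), and measure $G_0$ and $G_2$, with outcomes $W_1$ and $W_2$. These measurements commute with the channel, so $(X_1,W_1)$ and $(X_2,W_2)$ label independent input ensembles for Alice and the relay. By (7),
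$$Q\le I(X_1W_1;B_1),\qquad I(X_2;B_2)+I(G_2\rangle B_2X_2)\le I(X_2W_2;B_2).$$
The minimum in (3) is thus at most
$$\min\{I(X_1W_1;E),\ I(X_1W_1;B_1)+I(X_2W_2;B_2)\},$$
which is the value of (2) for the refined ensembles.

Consider a two-hop channel. The decode-forward and partial decode-forward bounds [7, Eq. (15)] are at most $I(X_0X_1;B)$ for product inputs. This is at most $\chi(\mathcal P)$, since $B_1$ is independent of $X_0X_1B_2$.

The measure-forward bound [7, Eqs. (26)–(27)] is $I(X_0;Z_1B|X_1)$, for independent $X_0$ and $X_1$. Here $Z_1$ is generated from $X_1$ and a measurement outcome $Y_1$ at the relay, subject to $I(Z_1;Y_1|X_1B)\le I(X_1;B)$. As $X_0$ is independent of $X_1B$,
$$I(X_0;Z_1B|X_1)=I(X_0;Z_1|X_1B)\le I(Y_1;Z_1|X_1B)\le I(X_1;B)\le\chi(\mathcal P).$$
The block versions follow because $\mathcal N^{\otimes\ell}$ is a two-hop channel with link $\mathcal P^{\otimes\ell}$. ∎

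## Appendix C. Proof of Theorem 2 (Inert Noise)

### A. Replacing Entanglement by a Classical Label

Call a probability measure $\mu$ on the pure states of $S$ a *substitute* for $\rho$ if
$$\int\psi\,d\mu=\rho_S\qquad\text{and}\qquad H(F|T)_\Lambda\ge\int H(\Lambda(\psi))\,d\mu\quad\text{for all }\Lambda. \tag{8}$$

**Lemma 9.** A state is inert if and only if it has a substitute.

*Proof.* Clearly (8) implies (1). Conversely, consider the continuous functions
$$k_\Lambda(\psi)=H(\Lambda(\psi))-H(F|T)_\Lambda$$
on the compact set of pure states. They form a convex set: a mixture of two test channels with orthogonal outputs gives the corresponding mixture of functions, since the entropy of the flag cancels.

By (1), this set is disjoint from the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems yield a probability measure $\mu$ with $\int k_\Lambda\,d\mu\le0$ for all $\Lambda$.

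To identify the average of $\mu$, we use a device similar to Shor's channel extension [22]. Let $\Lambda$ measure $\{G,\mathbb 1-G\}$. It outputs a maximally mixed state of rank $r$ on the first outcome, and an orthogonal pure state on the second. Then
$$\log r\int\mathrm{Tr}(G\psi)\,d\mu\le H(F|T)_\Lambda\le1+\mathrm{Tr}(G\rho_S)\log r .$$
Let $r\to\infty$, and repeat with $\mathbb 1-G$ in place of $G$. This gives $\int\mathrm{Tr}(G\psi)\,d\mu=\mathrm{Tr}(G\rho_S)$ for all $0\le G\le\mathbb 1$. ∎

**Lemma 10.** If $\mu_1,\mu_2$ are substitutes for $\rho_1,\rho_2$, then the law of $\psi_1\otimes\psi_2$ under $\mu_1\times\mu_2$ is a substitute for $\rho_1\otimes\rho_2$.

*Proof.* The average is correct. Given $\Lambda_{S_1S_2\to F}$, the map $\Lambda'(X)=(\Lambda\otimes\mathrm{id}_{T_1})(\rho_1\otimes X)$ is a test channel from $S_2$ to $FT_1$. Since $T_1$ and $T_2$ are independent,
$$H(F|T_1T_2)=H(FT_1|T_2)-H(T_1)\ge\int\big[H(\Lambda'(\psi_2))-H(T_1)\big]\,d\mu_2 .$$
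The integrand is $H(F|T_1)$ for the test channel $\Lambda(\,\cdot\otimes\psi_2)$. It is therefore at least $\int H(\Lambda(\psi_1\otimes\psi_2))\,d\mu_1$. ∎

### B. Converse and Achievability

The received systems $E^n$ do not depend on $D^n$. The relay's operations thus compose to a channel $\Gamma_{E^n\to D^n}$. Set $\Lambda=\mathcal P^{\otimes n}\circ\Gamma$. By Lemmas 9 and 10, each state $\bigotimes_i\rho^{x_i}$ has a substitute $\mu_{x^n}$. Hence
$$\begin{aligned}I(X^n;B_2^n|B_1^n)&\le H(B_2^n)-H(B_2^n|B_1^nX^n)\\&\le H(B_2^n)-\mathbb E\int H(\Lambda(\psi))\,d\mu_{X^n}\\&\le\chi(\mathcal P^{\otimes n})\le nC(\mathcal P).\end{aligned}$$
The third inequality holds because the states $\Lambda(\psi)$ average to the state of $B_2^n$.

Let $p_X$ be the average of the distributions of the $X_i$. By subadditivity and concavity of the entropy,
$$I(X^n;B_1^nB_2^n)\le nI(X;B_1)+nC(\mathcal P).$$
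By data processing, also $I(X^n;B_1^nB_2^n)\le I(X^n;B_1^nE^n)\le nI(X;B_1E)$. Fano's inequality yields (4).

If $\mathcal M$ is degraded, then $I(X;B_1E)=I(X;E)$. Apply (2) to $\mathcal N^{\otimes\ell}$, with i.i.d. letters at Alice and an independent optimal ensemble for $\mathcal P^{\otimes\ell}$. Taking the supremum over $\ell$ attains (4). ∎

## Appendix D. Proof of Theorem 3 (Noise That Is Not Inert)

We begin with part (b). Fix a test channel $\Lambda$ that violates (1). Write $H^\star=H^\star(\Lambda)$, and let $3\delta=H^\star-H(F|T)_\Lambda>0$. The link will contain a wiretap code, in which an unassisted receiver plays the eavesdropper.

### A. Link Construction

Let
$$\nu=\big\lceil2^{n(\log d_F-H^\star+2\delta)}\big\rceil .$$
The channel $\mathcal P_0$ takes a classical letter $x\in\{0,1\}^K$ and $N$ systems of type $S$. It acts as follows.

1. Choose a uniformly random $n$-tuple $J$ of distinct positions. Apply $\Lambda$ to these systems and discard the rest.
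2. Draw a codebook $\mathscr C=\{W_{x',l}\}$, for $x'\in\{0,1\}^K$ and $1\le l\le\nu$. The entries are independent, and each is a tensor product of $n$ independent uniform Weyl operators on $F$.
3. Choose $l$ uniformly and apply $W_{x,l}$ to $F^n$.
4. Output $F^n$, $J$, and $\mathscr C$, but not $l$.

### B. Assisted Rate

The relay inputs the letter $x$ and its halves of $N$ copies of $\rho$, all received in the previous channel use. Bob keeps the systems $T$ at the positions $J$. He then faces a random code with $2^K\nu$ codewords for the classical-quantum channel
$$W\mapsto(W\otimes\mathbb 1)\,(\Lambda\otimes\mathrm{id})(\rho)\,(W^\dagger\otimes\mathbb 1).$$
At the uniform input, its Holevo information is
$$\log d_F-H(F|T)_\Lambda=\log d_F-H^\star+3\delta .$$
Bob thus recovers $(x,l)$ with an average error that vanishes as $n\to\infty$ and does not depend on $N$. By Fano's inequality, for large $n$, the induced classical channel from $x$ to his estimate has mutual information at least $K-\varepsilon$ at the uniform input.

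### C. Unassisted Capacity

First suppose that the sampled systems are in a product state, so that step 1 produces $\tau=\bigotimes_i\Lambda(\sigma_i)$. When $\tau$ is measured in its product eigenbasis, minus the logarithm of the observed eigenvalue is a sum of $n$ independent nonnegative variables. Each has mean at least $H^\star$ and second moment at most a constant $v$ that depends only on $d_F$.

Let $\tau'$ be the part of $\tau$ with eigenvalues at most $2^{-n(H^\star-\delta)}$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathrm{Tr}(\tau-\tau')\le e^{-n\delta^2/(2v)}$.

The operators $W_{x,l}\tau'W_{x,l}^\dagger$ are independent, with mean $\mathrm{Tr}(\tau')\pi$. Comparing the trace norm with the Hilbert–Schmidt norm,
$$\mathbb E_{\mathscr C}\Big\|\frac1\nu\sum_lW_{x,l}\tau'W_{x,l}^\dagger-\mathrm{Tr}(\tau')\pi\Big\|_1\le\sqrt{\frac{d_F^n\,\mathrm{Tr}(\tau'^2)}{\nu}}\le2^{-n\delta/2}.$$

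Choose $N$ from Lemma 7 with $\eta=2^{-n}$. By convexity, every output of $\mathcal P_0$ is within
$$\eta_n=2^{-n}+2e^{-n\delta^2/(2v)}+2^{-n\delta/2}$$
of the state in which $F^n$ is maximally mixed and independent of $(J,\mathscr C)$. The law of $(J,\mathscr C)$ does not depend on the input. Continuity of $H(F^n|J\mathscr C)$ therefore gives
$$\chi(\mathcal P_0)\le\eta_n\,n\log d_F+\kappa(\eta_n),$$
which is at most $\varepsilon/2$ for large $n$.

By Lemma 8, the link $\mathcal P=\mathcal P_0^{[L]}$ has $C(\mathcal P)\le\varepsilon$ for large $L$. With $k=NL$ copies per use, the relay feeds the same letter and fresh copies to every slot. This induces the same memoryless classical channel as above, and Alice achieves $K-\varepsilon$ with a classical code. Part (b) follows.

### D. One Copy per Channel Use

Apply part (b) with $K=1$ and $\varepsilon=1/4$. Using $k$ copies, the link $\mathcal P$ induces a binary-input channel with mutual information $c\ge3/4$ at the uniform input.

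Let $\mathcal P'$ be the direct sum of $\mathcal P$ and $r$ one-dimensional channels. That is, the link measures which summand contains the input and reports it to Bob. The Holevo information of a direct sum is $\log\sum_i2^{\chi(\mathcal P_i)}$ [23]. Since $\mathcal P'^{\otimes n}$ is a direct sum with $\binom njr^{n-j}$ copies of $\mathcal P^{\otimes j}$ for each $j$,
$$C(\mathcal P')\le\log(2^{1/4}+r).$$

Now take $K\ge\log(r+2)$, so that Alice can name one of the two binary letters or one of the $r$ new letters. She uses the binary letters with total probability $q=2^c/(2^c+r)$, uniformly within each group. The resulting mutual information is $\log(2^c+r)$.

Choose $r$ so that $q<1/k$. A codeword of length $n$ with nearly this composition consumes fewer than $n$ copies of $\rho$. The relay collects them while receiving the codeword, and forwards it in the next block. Hence
$$C(\mathcal N[\rho,K,\mathcal P'])\ge\log(2^{3/4}+r)>C(\mathcal P'),$$
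which proves part (a). ∎

## Appendix E. Proof of Theorem 5 (Isotropic Noise)

Entropies in this appendix are in nats. We compare relative entropies through their second derivatives, as in [24], [25]. Related reverse data processing bounds appear in [26], and Wolff et al. [27] bounded the gain from perfect entanglement in terms of the input dimension. The step that gives the sharp constant here is Lemma 11.

### A. Second Derivatives

Fix a test channel $\Lambda$. Let $\omega=(\Lambda\otimes\mathrm{id})(\Phi)$ and $\sigma=\omega_F$, and restrict $F$ to the support of $\sigma$. Let $z$ be a Haar-random unit vector in $T$, and set
$$\Delta=\omega-\sigma\otimes\pi,\qquad\omega_t=\sigma\otimes\pi+t\Delta,\qquad\sigma_z=d\langle z|\omega|z\rangle,\qquad\Delta_z=\sigma_z-\sigma .$$
Then $\sigma_z=\Lambda(|\bar z\rangle\langle\bar z|)$. Define
$$f(t)=D(\omega_t\|\omega_0),\qquad m(u)=\mathbb E_zD(\sigma+u\Delta_z\|\sigma).$$
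For the state $\rho_\lambda$, we have $H(F|T)_\Lambda=H(\sigma)-f(\lambda)$. Also, $H^\star(\Lambda)\le\mathbb E_zH(\sigma_z)=H(\sigma)-m(1)$. Thus,
$$\rho_\lambda\text{ is inert if }f(\lambda)\le m(1)\text{ for every }\Lambda. \tag{9}$$

For $\tau>0$ and Hermitian $X$, written in an eigenbasis of $\tau$, let
$$g_\tau(X)=\sum_{i,j}|X_{ij}|^2\,\frac{\ln\tau_i-\ln\tau_j}{\tau_i-\tau_j}.$$
The quotient equals $\int_0^1ds/(s\tau_i+(1-s)\tau_j)$, which also defines it when $\tau_i=\tau_j$. Completing the square gives
$$g_\tau(X)=\int_0^1\max_V\big\{2\,\mathrm{Re}\,\mathrm{Tr}(V^\dagger X)-s\,\mathrm{Tr}(\tau VV^\dagger)-(1-s)\,\mathrm{Tr}(\tau V^\dagger V)\big\}\,ds. \tag{10}$$
As a function of $\tau$, this is convex, non-increasing, and homogeneous of degree $-1$.

For $0\le t,u<1$, differentiation gives $f''(t)=g_{\omega_t}(\Delta)$ and $m''(u)=\mathbb E_z\,g_{\sigma+u\Delta_z}(\Delta_z)$. Both $f$ and $m$ vanish at zero along with their first derivatives, so
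$$f(\lambda)=\int_0^\lambda(\lambda-t)f''(t)\,dt,\qquad m(1)=\int_0^1(1-u)m''(u)\,du. \tag{11}$$

**Lemma 11.** If $0\le t,u<1$ and $\frac{2u}{1+u}\le(d+2)t$, then
$$(1-t)f''(t)\le(d+1)(1+u)\,m''(u). \tag{12}$$

*Proof.* Let $V$ be any operator on $FT$. Write $V=W+v\otimes\mathbb 1$ with $\mathrm{Tr}_TW=0$. Set $W=\sum_{i,j}W_{ij}\otimes|i\rangle\langle j|$, $W_z=\langle z|W|z\rangle$, and $G=\mathrm{Tr}_T(WW^\dagger)$. Define
$$a=\mathrm{Tr}(\omega_0WW^\dagger)=\tfrac1d\mathrm{Tr}(\sigma G),\qquad b=\mathrm{Tr}(\sigma vv^\dagger),\qquad c=\mathrm{Tr}(\omega VV^\dagger).$$
Then
$$\mathrm{Tr}(\omega_tVV^\dagger)=(1-t)(a+b)+tc,\qquad\mathrm{Tr}(\omega WW^\dagger)\le2b+2c. \tag{13}$$

The moment $\mathbb E|z\rangle\langle z|^{\otimes r}$ is the sum of the $r!$ permutation operators, divided by $d(d+1)\cdots(d+r-1)$. Since $\mathrm{Tr}_TW=\mathrm{Tr}_T\Delta=0$, the case $r=2$ gives
$$\mathbb E\,\mathrm{Tr}(W_z^\dagger\Delta_z)=\frac{\mathrm{Tr}(V^\dagger\Delta)}{d+1},\qquad\mathbb E\,\mathrm{Tr}(\sigma W_zW_z^\dagger)=\frac a{d+1}. \tag{14}$$
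For $r=3$, three permutations contribute:
$$\mathbb E\big[W_zW_z^\dagger\otimes|z\rangle\langle z|\big]=\frac{G\otimes\mathbb 1+WW^\dagger+Y}{d(d+1)(d+2)},\qquad Y=\sum_{i,j,l}W_{ij}W_{il}^\dagger\otimes|l\rangle\langle j| .$$
For a vector $\xi=\sum_j\xi_j\otimes|j\rangle$, the Cauchy–Schwarz inequality gives
$$\langle\xi|Y|\xi\rangle=\sum_{i,j,l}\langle W_{ij}^\dagger\xi_l,W_{il}^\dagger\xi_j\rangle\le\sum_{i,j,l}\|W_{ij}^\dagger\xi_l\|^2=\langle\xi|G\otimes\mathbb 1|\xi\rangle .$$
Thus $Y\le G\otimes\mathbb 1$. Taking the trace against $d\,\omega$ and using (13),
$$\mathbb E\,\mathrm{Tr}(\sigma_zW_zW_z^\dagger)\le\frac{2da+2b+2c}{(d+1)(d+2)}.$$

Let $\alpha=(1+u)/(1-t)$. Since $\sigma+u\Delta_z=(1-u)\sigma+u\sigma_z$,
$$(d+1)\,\mathbb E\,\mathrm{Tr}\big[(\sigma+u\Delta_z)W_zW_z^\dagger\big]\le(1+u)(a+b)+\frac{2uc}{d+2}\le\alpha\,\mathrm{Tr}(\omega_tVV^\dagger). \tag{15}$$
The last step uses the hypothesis on $t$ and $u$. Replacing $V$ by $V^\dagger$ gives the same bound for $W_z^\dagger W_z$ and $V^\dagger V$.

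For each $s$, let $V$ be the maximizer in (10) for $g_{\omega_t}(\Delta)$. Use $W_z/\alpha$ as a trial operator for $g_{\sigma+u\Delta_z}(\Delta_z)$. By (14) and (15), its average value is at least $1/((d+1)\alpha)$ times that maximum. Integration over $s$ gives (12). ∎

### B. Lower Bounds on the Threshold

Define
$$\beta(\lambda)=\int_0^\lambda\frac{\lambda-t}{1-t}\,dt=\lambda+(1-\lambda)\ln(1-\lambda).$$

*Large $d$.* For $t\ge1/(d+2)$, Lemma 11 applies to every $u$. Multiply (12) by $(1-u)/(1+u)$ and integrate. Since $\int_0^1\frac{1-u}{1+u}\,du=\gamma$,
$$(1-t)f''(t)\le\frac{d+1}\gamma\,m(1).$$
For $t\le1/(d+2)$, take $u=(d+2)t/2\le1/2$, so that $1+u\le3(1-u)$. Then
$$\int_0^{1/(d+2)}(1-t)f''(t)\,dt\le2\int_0^{1/2}(1+u)m''(u)\,du\le6\,m(1).$$
Insert both bounds in (11), using $(\lambda-t)/(1-t)\le\lambda$ for the second:
$$f(\lambda)\le\Big[\frac{(d+1)\beta(\lambda)}\gamma+6\lambda\Big]m(1). \tag{16}$$
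We have $\beta(\lambda)=\lambda^2/2+O(\lambda^3)$. For a sufficiently large constant $c_0$ and all large $d$, the bracket is therefore at most one at $\lambda=\sqrt{2\gamma/d}-c_0/d$. By (9),
$$\lambda_d\ge\sqrt{2\gamma/d}-O(1/d). \tag{17}$$

*Every $d$.* Since $\omega_t\ge(1-t)\omega_0$, we have $(1-t)f''(t)\le f''(0)$. Lemma 11 at $t=u=0$ gives $f''(0)\le(d+1)m''(0)$. Hence
$$f(\lambda)\le(d+1)\beta(\lambda)\,m''(0). \tag{18}$$
Moreover, $\sigma+u\Delta_z\le d\sigma$, so $m''(u)\ge m''(0)/d$ and $m''(0)\le2d\,m(1)$. The state $\rho_\lambda$ is thus inert if $2d(d+1)\beta(\lambda)\le1$. This holds strictly at $\lambda=1/(d+1)$, because $\beta(\lambda)<\lambda^2/(2(1-\lambda))$. By continuity, $\lambda_d>1/(d+1)$.

*Qubits.* For $d=2$, the vector $z^\perp$ orthogonal to $z$ satisfies $\Delta_{z^\perp}=-\Delta_z$. Convexity of $g_\tau$ in $\tau$ then gives $m''(u)\ge m''(0)$, so $m''(0)\le2m(1)$. By (18),
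$$f(\lambda)\le6\beta(\lambda)\,m(1). \tag{19}$$
As $\beta(0.518)=0.1662\ldots<1/6$, we obtain $\lambda_2\ge0.518$.

### C. Upper Bounds on the Threshold

Take $\Lambda=\Lambda_\top$ from (5), so that $\sigma=\pi$. Every pure input gives one eigenvalue $2/(d+1)$ and $d-1$ eigenvalues $1/(d+1)$. Thus,
$$\ln d-H^\star(\Lambda_\top)=\frac{2\ln2}{d+1}-\ln\Big(1+\frac1d\Big)\le\frac\gamma{d+1}. \tag{20}$$
The state $\omega$ is maximally mixed on the symmetric subspace. The antisymmetric subspace has weight $q=(d-1)/(2d)$ under $\omega_0$, and $(1-\lambda)q$ under $\omega_\lambda$. Both states are flat on each subspace, so $f(\lambda)$ is a binary relative entropy. By Pinsker's inequality,
$$f(\lambda)=D_{\rm bin}\big((1-\lambda)q\,\big\|\,q\big)\ge\tfrac12\lambda^2(1-1/d)^2. \tag{21}$$
Condition (1) fails once $f(\lambda)$ exceeds the left-hand side of (20). Therefore
$$\lambda_d\le\frac d{d-1}\sqrt{\frac{2\gamma}{d+1}},$$
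which matches (17). For $d=2$, the left-hand side of (20) is $0.05663\ldots$, while $f(0.538)=0.0567\ldots$. Hence $\lambda_2\le0.538$. ∎

### D. Lossy Pairs

For the state in Example 2, $H(F|T)_\Lambda=H(\sigma)-pf(1)$. The lower bounds in (6) follow from (16) and (19) at $\lambda=1$, since $\beta(1)=1$ and $6\gamma<3$. The upper bounds follow from (20), since $f(1)=\ln\frac{2d}{d+1}$ for $\Lambda_\top$.

## Appendix F. Proof of Theorem 6 (Bound Entangled Noise)

### A. A Necessary Condition for Inertness

We use a test channel whose entropies are dominated by a term of order $\eta\log(1/\eta)$. Such singularities were used for quantum capacities by Siddhu [28].

**Lemma 12.** Let $\rho_{ST}$ be inert, with $\rho_T>0$. Let $A_1,\dots,A_r$ be Hermitian operators on $S$, and set $X_k=\mathrm{Tr}_S[(A_k\otimes\mathbb 1)\rho]$. Then
$$\sum_k\mathrm{Tr}(X_k\rho_T^{-1}X_k)\le\max_\psi\sum_k\big(\mathrm{Tr}\,A_k\psi\big)^2. \tag{22}$$

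*Proof.* Let $\Theta=\sum_kA_k^2$. For small $\eta>0$, let $\Lambda_\eta$ apply the isometry
$$|0\rangle_F\otimes\sqrt{\mathbb 1-\eta\Theta}+\sqrt\eta\sum_{k=1}^r|k\rangle_F\otimes A_k$$
and keep only $F$. Separating $|0\rangle$ from the other basis vectors,
$$(\Lambda_\eta\otimes\mathrm{id})(\rho)=\begin{pmatrix}\rho_T+O(\eta)&\sqrt\eta\,X^\dagger\\\sqrt\eta\,X&\eta\,\Xi\end{pmatrix}+O(\eta^{3/2}).$$
Here $X$ is the column of the blocks $X_k$, and $\Xi$ has blocks $\mathrm{Tr}_S(A_k\rho A_l)$. Set $G=X\rho_T^{-1}$ and conjugate by the unitary
$$\exp\left[\sqrt\eta\begin{pmatrix}0&G^\dagger\\-G&0\end{pmatrix}\right].$$
The result is
$$\big(\rho_T+O(\eta)\big)\oplus\eta\big(\Xi-X\rho_T^{-1}X^\dagger\big)+O(\eta^{3/2}).$$
The last error term changes the entropy by $O(\eta^{3/2}\log\frac1\eta)$, and the entropy is smooth near $\rho_T>0$. Hence
$$H(F|T)_{\Lambda_\eta}=\eta\log\frac1\eta\,\Big[\mathrm{Tr}(\Theta\rho_S)-\sum_k\mathrm{Tr}(X_k\rho_T^{-1}X_k)\Big]+O(\eta).$$
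The same calculation with a trivial system $T$ gives, uniformly in $\psi$,
$$H(\Lambda_\eta(\psi))=\eta\log\frac1\eta\,\Big[\mathrm{Tr}(\Theta\psi)-\sum_k(\mathrm{Tr}\,A_k\psi)^2\Big]+O(\eta).$$
Insert both expansions in (8). The terms with $\Theta$ cancel, since $\mu$ has average $\rho_S$. Dividing by $\eta\log\frac1\eta$ and letting $\eta\to0$ yields (22). ∎

### B. Construction of the State

Seven signs cannot sum to zero. Nevertheless, there is a functional on low-degree polynomials that behaves like an average over such signs, due to Grigoriev [29] and Laurent [30]. We convert it into a PPT state, in the spirit of the connection between sums of squares and partial transposition in [31].

Consider real polynomials in $x_1,\dots,x_7$, reduced by $x_i^2=1$, and let $s=\sum_ix_i$. Define a linear functional $\mathcal L$ on the even polynomials by giving each multilinear monomial of degree $j$ the value $a_j$, where
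$$a_0=1,\qquad a_2=-\tfrac16,\qquad a_4=\tfrac18,\qquad a_6=-\tfrac5{16}.$$
It has two properties.

(i) $\mathcal L(sp)=0$ for every odd $p$ of degree at most five. Indeed, $ja_{j-1}+(7-j)a_{j+1}=0$ for $j=1,3,5$.

(ii) $\mathcal L(p^2)\ge0$ for every odd $p$ of degree at most three.

To verify (ii), note that by (i), adding a multiple of $sx_ix_j$ to $p$ does not change $\mathcal L(p^2)$. For $i\ne j$, the linear part of $sx_ix_j$ is $x_i+x_j$, and these sums span all linear forms. It thus suffices to consider the Gram matrix of the 35 multilinear cubic monomials.

This matrix is $\sum_{j=0}^3a_{2j}D_j$, where $D_j$ are the distance matrices of the Johnson scheme $J(7,3)$. On their four common eigenspaces, $(D_0,\dots,D_3)$ take the values
$$(1,12,18,4),\quad(1,5,-3,-3),\quad(1,0,-3,2),\quad(1,-3,3,-1).$$
The Gram matrix therefore has eigenvalues $0$, $\frac{35}{48}$, $0$, and $\frac{35}{16}$, which proves (ii).

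On the 22-dimensional space spanned by $1$ and the monomials $x_ix_j$, set $\langle f,h\rangle=\mathcal L(fh)$. This form is positive semidefinite, since $\mathcal L(f^2)=\mathcal L((x_if)^2)$. Let $T$ be the complexification of its quotient by the null vectors, and let $\Omega\in T$ be the unit vector given by the polynomial $1$. Define operators $Y_{ij}$ on $T$ by
$$\langle f,Y_{ij}h\rangle=\tfrac17\mathcal L(x_ix_jfh).$$
These are well defined. If $f$ is null, then $\mathcal L((x_if)^2)=0$, and the right-hand side vanishes by (ii) and Cauchy–Schwarz.

Let $S=\mathbb C^7$ and $Y=\sum_{i,j}|i\rangle\langle j|\otimes Y_{ij}$. This real symmetric operator is positive semidefinite, as its quadratic form at a real vector $\sum_i|i\rangle\otimes f_i$ is $\frac17\mathcal L\big((\sum_ix_if_i)^2\big)$. It equals its partial transpose on $S$, and $\mathrm{Tr}_SY=\mathbb 1$. For any state $\tau>0$ on $T$,
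$$\rho=(\mathbb 1\otimes\sqrt\tau)\,Y\,(\mathbb 1\otimes\sqrt\tau)$$
is therefore a PPT state with $\rho_T=\tau$.

### C. Violation of the Condition

Let $|e\rangle=\sum_i|i\rangle$. Within the real symmetric $7\times7$ matrices, let $\mathcal Q$ be the span of
$$|i\rangle\langle i|-\tfrac17\mathbb 1\qquad\text{and}\qquad|i\rangle\langle e|+|e\rangle\langle i|,\qquad i=1,\dots,7 .$$
Let $\{A_k\}$ be a Hilbert–Schmidt orthonormal basis of its orthogonal complement $\mathcal Q^\perp$.

For a pure state $\psi$, Bessel's inequality gives $\sum_k(\mathrm{Tr}\,A_k\psi)^2\le1$, with equality only if $\psi\in\mathcal Q^\perp$. In that case, $\psi$ would project onto a real vector with entries $\pm1/\sqrt7$ that sum to zero, which is impossible. By compactness, the right-hand side of (22) is strictly below one.

For a real symmetric $A$, write $Y(A)=\sum_{i,j}A_{ij}Y_{ij}$ and $q_A=\frac17\sum_{i,j}A_{ij}x_ix_j$. By definition, $Y(A)\Omega$ is the vector $q_A$. Also, $X_k=\sqrt\tau\,Y(A_k)\sqrt\tau$. Hence, as $\tau\to|\Omega\rangle\langle\Omega|$,
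$$\sum_k\mathrm{Tr}(X_k\tau^{-1}X_k)=\sum_k\mathrm{Tr}\big[\tau\,Y(A_k)^2\big]\ \longrightarrow\ \sum_k\mathcal L(q_{A_k}^2).$$

Complete $\{A_k\}$ by an orthonormal basis $\{Q_l\}$ of $\mathcal Q$. Parseval's identity gives
$$\sum_kq_{A_k}^2+\sum_lq_{Q_l}^2=\Big(\tfrac17\sum_ix_i^2\Big)^2=1 .$$
The generators of $\mathcal Q$ give the polynomials $0$ and $\frac27x_is$, which are null by (i). Thus $\mathcal L(q_{Q_l}^2)=0$ for every $l$, and the limit above equals one.

For $\tau>0$ sufficiently close to $|\Omega\rangle\langle\Omega|$, the PPT state $\rho$ violates (22). By Lemma 12, it is not inert. ∎
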